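# The Skew Is a Cosine: A Short Proof of the Median-Region Theorem for Minoria Mining

Claude

*Autonomous unpublished manuscript*

## Abstract

Datasets are often released without the attributes that would identify their minority groups. Dehghankar and Asudeh look for such groups in the tails of highly skewed projections. Their algorithms rest on one theorem: among the directions that share a median point, the skew is largest either on the boundary or at a single direction given in closed form.

This paper proves that theorem with one identity and one parallelogram. On a median region, the skew is a constant times the cosine of an angle, and a step toward the closed-form direction shrinks that angle. The proof holds in every dimension, covers local maxima, and uses no differentiation or convexity. It also settles the orientation of the optimum: for signed skew, the published formula needs a minus sign.

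## 1 Introduction

A model may perform poorly on a small group whose members are not labelled in the data. *Minoria mining*, introduced by Dehghankar and Asudeh [1], searches for such groups by projecting the data on a line and inspecting the tail when the projection is strongly skewed. There are infinitely many directions to try, and the median point changes with the direction. The directions are therefore divided into *median regions*, each with a fixed median point. The following example shows the question that remains inside a region.

> **Example 1.** An analyst has the five records $(3,1)$, $(1,3)$, $(3,3)$, $(10,8)$, $(8,10)$ and considers all non-negative weightings of the two features. The record $(3,3)$ is the median for each of them, so the first quadrant is one median region. The skew is about $1.76$ on both axes, but about $1.83$ on the diagonal. Which interior directions does the analyst have to check?

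The main theorem of [1] (Theorem 2 there) answers that only one needs checking. The published paper defers the proof to a technical report. We give a proof that takes two short paragraphs.

### 1.1 Technical Contributions

We represent a direction by the list of centered scores that it gives to the $n$ records. The standard deviation is then a length, and the gap between mean and median is an inner product with a fixed vector. Their ratio is a multiple of a cosine, so maximizing the skew means minimizing an angle. In the interior of a region, a nonzero angle can always be reduced.

**Summary of contributions.** We prove the median-region theorem from the definitions (§3.2). We determine the sign of the optimal direction and show by example that it matters (§3.3). We then draw the consequences in 2D (§4) and locate the boundary optima in higher dimensions (§5). Reading such a ratio as a cosine is a classical idea, which we credit in §6.

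## 2 Preliminaries

**Notations.** We write $|x|$ for the Euclidean norm and $\angle(x,y)\in[0,\pi]$ for the angle between two nonzero vectors. Vectors are *parallel* if they are linearly dependent.

**Data Model.** The dataset $\mathcal D$ consists of tuples $t_1,\dots,t_n\in\mathbb R^d$, where $d\ge2$, and has mean $\mu(\mathcal D)$. Let $q_i=t_i-\mu(\mathcal D)$, and let $Q$ be the $d\times n$ matrix with columns $q_i$. We assume that $QQ^\top$ is invertible, as the formula in [1] requires.

### 2.1 Problem Definition

For $f\neq0$, let $\mathcal D_f$ be the list $t_1^\top f,\dots,t_n^\top f$. Its Pearson median skewness is

$$
\mathrm{skew}(f)=\frac{3\,\big(\mu(\mathcal D_f)-\nu(\mathcal D_f)\big)}{\sigma(\mathcal D_f)},\tag{1}
$$

where $\mu$, $\nu$ and $\sigma$ are the mean, median and standard deviation. As in [1], the median is the value at a fixed middle rank. The task is to find the unit vectors at which (1) has a global or local maximum. Positive scaling of $f$ does not change (1), so we work with all nonzero vectors and normalize at the end.

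## 3 Geometric Interpretation

We first map directions to vectors in $\mathbb R^n$, and then read off the theorem from an angle in that space.

### 3.1 Score-Space Transformation

The *score vector* of $f$ is

$$
\bar f=Q^\top f=(q_1^\top f,\dots,q_n^\top f).
$$

The map $f\mapsto\bar f$ is linear. It is one-to-one because $QQ^\top$ is invertible. The entries of $\bar f$ are the deviations of $\mathcal D_f$ from its mean, so

$$
\sigma(\mathcal D_f)=|\bar f|/\sqrt n .\tag{2}
$$

### 3.2 Median Region

> **Definition 1 (Median Region).** A median region with median $t_m$ is a set $R$ of nonzero vectors, closed under positive scaling, such that $\nu(\mathcal D_f)=t_m^\top f$ for all $f\in R$.

This includes the regions of [1], their closures, and their restrictions to the first quadrant. We assume nothing about the shape of $R$.

> **Theorem 1.** Let $R$ be a median region with median $t_m$, where $q_m\ne0$, and put
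> $$u=-(QQ^\top)^{-1}q_m .$$
> If a unit vector $f^*$ maximizes the skew on $R$, even only locally, then either $f^*$ lies on the boundary of $R$ or $f^*=u/|u|$.

**Proof.** For $f\in R$ we have $\mu(\mathcal D_f)-\nu(\mathcal D_f)=-q_m^\top f=u^\top QQ^\top f=\bar u^\top\bar f$. By (1) and (2),

$$
\mathrm{skew}(f)=3\sqrt n\,|\bar u|\,\cos\angle(\bar f,\bar u).\tag{3}
$$

Let $f$ be an interior point of $R$. If $f$ is not parallel to $u$, step to $f+\varepsilon u$, which lies in $R$ for all small $\varepsilon>0$. Its score vector $\bar f+\varepsilon\bar u$ is the diagonal of the non-degenerate parallelogram with sides $\bar f$ and $\varepsilon\bar u$. It therefore makes a strictly smaller angle with $\bar u$ than $\bar f$ does, and the skew increases. If $f$ is a negative multiple of $u$, the angle is $\pi$, and any small step off the line of $u$ decreases it. Hence an interior local maximum is a positive multiple of $u$. ∎

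The parallelogram step can also be checked in coordinates. In the plane of $\bar f$ and $\bar u$, take $\bar u$ along the positive horizontal axis and write $\bar f=(a,h)$ with $h>0$. The step raises the cotangent of the angle from $a/h$ to $(a+\varepsilon|\bar u|)/h$, whatever the sign of $a$.

### 3.3 Orientation of the Optimum

Theorem 2 of [1] is printed with the vector $(QQ^\top)^{-1}q_m/|(QQ^\top)^{-1}q_m|$, which is $-u/|u|$. This is the correct projection line. Its orientation depends on the sign convention for the skew, and (3) settles each convention.

> **Corollary 2.** In the setting of Theorem 1:
>
> (a) If $u\in R$, then $u/|u|$ is the unique max-skew direction of $R$. Its skew is $3\sqrt{n\,q_m^\top(QQ^\top)^{-1}q_m}$.
>
> (b) A unit vector in the interior of $R$ that locally maximizes $-\mathrm{skew}$ equals $-u/|u|$.
>
> (c) A unit vector in the interior of $R$ that locally maximizes $|\mathrm{skew}|$ equals $\pm u/|u|$.

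**Proof.** For (a), the cosine in (3) equals $1$ exactly at the positive multiples of $u$, and $|\bar u|^2=q_m^\top(QQ^\top)^{-1}q_m$. For (b), $-\mathrm{skew}$ satisfies (3) with $-u$ in place of $u$, so the same proof applies. For (c), a local maximum of $|\mathrm{skew}|$ is a local maximum of $\mathrm{skew}$ or of $-\mathrm{skew}$. ∎

The printed statement thus holds exactly for $-\mathrm{skew}$, and up to orientation for $|\mathrm{skew}|$. For the signed skew (1), the minus sign in $u$ is necessary. In Example 1,

$$
\mu(\mathcal D)=(5,5),\qquad q_m=(-2,-2),\qquad QQ^\top=\begin{pmatrix}58&50\\50&58\end{pmatrix},\qquad u=\tfrac1{54}(1,1).
$$

On the first quadrant,

$$
\mathrm{skew}(f)=\frac{6\sqrt5\,(f_1+f_2)}{\sqrt{54(f_1+f_2)^2+4(f_1-f_2)^2}} .
$$

The maximum $\sqrt{10/3}$ is attained only at the interior direction $(1,1)/\sqrt2$. The printed formula gives $-(1,1)/\sqrt2$, whose skew is $-\sqrt{10/3}$.

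## 4 Max-Skew Directions in 2D

In the plane, the regions visited by the Ray-sweeping algorithm of [1] are arcs of directions. The skew is continuous, so it attains a maximum on each closed arc. Theorem 1 and Corollary 2(a) give the rule for finding it: *if $u$ points into the arc, return $u/|u|$, and otherwise return the better endpoint.* Once $\mu(\mathcal D)$, $QQ^\top$ and its inverse are stored, this takes constant time per arc.

The pseudo-code in [1] (Algorithm 1) scores only the vertices between regions. Example 1 shows that an exact implementation must also test $u$, which does not change the asymptotic running time.

## 5 Generalization to Boundaries in Higher Dimensions

Theorem 1 holds for every $d$, but for $d\ge3$ the boundary of a region can contain infinitely many directions. Applying the theorem inside a subspace locates the optima there as well.

> **Corollary 3.** Let $f^*$ be a local maximum of the skew over all directions, with $\mathrm{skew}(f^*)\ne0$. Let $T$ be the set of tuples whose projection on $f^*$ equals the median, and fix $t_m\in T$. Let the columns of $B$ be a basis of
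> $$L=\{f:(t-t_m)^\top f=0\text{ for all }t\in T\}.$$
> Then $f^*$ is parallel to $B\,(B^\top QQ^\top B)^{-1}B^\top q_m$.

**Proof.** Since $f^*\in L$, we can write $f^*=Bg^*$. For $f\in L$ near $f^*$, the tuples of $T$ stay tied, and every other tuple stays strictly on its side of them. So the median remains $t_m^\top f$.

Projecting $\mathcal D$ on $Bg$ is the same as projecting the dataset $\{B^\top t_i\}$ on $g$. Hence $g^*$ is an interior local maximum in a median region of that dataset, with median $B^\top t_m$. Its centered matrix $B^\top Q$ has full row rank, and $B^\top q_m\neq0$ because the skew at $f^*$ is nonzero. If $\dim L\ge2$, Theorem 1 shows that $g^*$ is parallel to $(B^\top QQ^\top B)^{-1}B^\top q_m$. If $\dim L=1$, both are nonzero scalars. Multiplying by $B$ completes the proof. ∎

The set $T$ lies in a hyperplane, so $L$ is determined by $t_m$ and at most $d-1$ other tuples. For constant $d$, all local maxima with nonzero skew therefore lie among $O(n^d)$ explicit directions.

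## 6 Related Work

The mining problem, median regions and the closed-form direction are due to Dehghankar and Asudeh [1]. Maximizing skewness over projections goes back at least to Malkovich and Afifi [2], who use the third moment. Banerjee and Deb [3] study directional skewness based on moments and quantiles.

Ratios of a linear form to a standard deviation are classical, with Fisher's discriminant [4] and the Sharpe ratio as familiar cases. The view of a correlation as a cosine is surveyed by Rodgers and Nicewander [5]. Identity (3) is the counterpart of a known fact in portfolio theory: a portfolio's Sharpe ratio is the maximal Sharpe ratio times its correlation with the tangency portfolio (see Kandel and Stambaugh [6]). We claim no novelty for this identity. Our contribution is to reduce the theorem of [1] to it and a single step.

There are three standard ways to treat such a ratio, and each leaves more to do.

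- **Stationarity.** Differentiating the quotient, or using a Lagrange multiplier, leads to $|Q^\top f|^2q_m=(q_m^\top f)\,QQ^\top f$. One then solves this equation and needs a further argument to tell the maximum from the minimum.
- **The extended Cauchy–Schwarz inequality** [7, §2.7]. This gives the optimum over all of $\mathbb R^d$. It settles the case $u\in R$, but does not locate the maximum when $u\notin R$.
- **Quasi-concavity of ratios** [8]. This applies where the numerator is non-negative, so regions of negative skew need separate treatment.

The proof in §3.2 treats these situations together and uses none of the three tools.

## 7 Discussion

The two hypotheses of Theorem 1 are exactly those under which the published formula is defined. If $q_m=0$, the skew is zero throughout $R$, and every direction in $R$ is optimal. If $QQ^\top$ is singular, the skew depends only on the component of $f$ in the span of the $q_i$, and one works in that span.

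The proof never uses that $t_m$ is a data point. If the median for even $n$ is defined as the average of the two middle values, Theorem 1 holds with $t_m$ the midpoint of the two middle tuples. Using $n-1$ in the standard deviation changes only the constant in (3).

The proof in the technical report of [1] was not available to us. Our comparison is therefore with the standard arguments in §6, and we cannot exclude overlap with that report. We do not revisit the level-enumeration bounds or the experiments of [1].

## 8 Conclusion

On a median region, Pearson's median skewness is a fixed multiple of the cosine of an angle. The median-region theorem follows because a step toward $u=-(QQ^\top)^{-1}q_m$ reduces that angle. The same observation gives the orientation and value of the interior optimum, as well as a finite list of candidates on the boundaries.
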